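# The Optimal Order of Convergence of Deterministic Project-and-Convexify Methods for $C^{2,\alpha}$ Keep-Out Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCvx-fast algorithm of Mao and Açıkmeşe aims at superlinear convergence with no Hessians and one projection per constraint in each succession. In this paper, we determine how fast any deterministic method can converge from such information. Suppose that the keep-out zones are convex sets in $\mathbb R^n$, $n\ge2$, with $C^{2,\alpha}$ boundaries, and that each succession makes $b$ simultaneous projections per constraint. At solutions satisfying the standard regularity conditions, the best local R-order, in the worst case over problems with any number of constraints, is exactly the root $\rho>1$ of
$$\rho^{w}=\rho^{w-1}+\alpha,\qquad w=\lceil n/b\rceil .$$
A variant of SCvx-fast with feasible iterates attains this order. No method exceeds it, even with unlimited memory and computation. For $C^\infty$ data and $b=1$, the supremum of the attainable orders is $1+\sqrt2$ in the plane, lies between $1.76$ and $1.84$ in three dimensions, and is $1+(1+o(1))\ln n/n$ for large $n$.

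## 1 Introduction

Collision avoidance makes trajectory optimization non-convex even when the cost and the obstacles are convex. A common remedy is to replace each avoidance constraint by a half-space and solve a sequence of convex programs, as in the project-and-linearize method [2] and the convex feasible set algorithm [3]. The SCvx-fast algorithm [1] obtains these half-spaces by projecting the current trajectory onto each keep-out zone. It uses no second derivatives, and Theorem 4.2 of [1] asserts that it converges superlinearly.

That assertion needs further hypotheses. Sequential convex programming is in general only linearly convergent [4], and Section 5 recalls a simple example for SCvx-fast. See also [5] on the superlinear rate of the related SCvx algorithm. The underlying question remains: how much speed can the projections support, if they are used in the best possible way?

Classical results suggest a candidate. The sequential secant method in $d$ variables has R-order at least the root of $t^{d+1}=t^d+1$ when its points stay in general position [6]. Polak [7] enforces this by cyclic differencing, and Schuller [8] obtains the same order for certain quasi-Newton methods. Griewank and Toint [9] estimate the curvature of each low-dimensional element of a large problem separately. Our algorithm combines these ideas with project-and-convexify.

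The limits are less well understood. Brent, Winograd and Wolfe [10] found the maximal order of scalar root finding with unlimited memory, and Woźniakowski [11] studied maximal orders of stationary iterations for operator equations. We know of no earlier proof that the multivariate secant order is optimal for a class of optimization problems among all deterministic methods with memory.

Our lower bound uses a resisting oracle, in the tradition of [10, 12]. The difficulty is that a projection reveals both a boundary point and a normal. After $n-1$ projections in general position, the only quadratic deformations that remain invisible are multiples of the square of one affine function. To first order these move the solution along a single line, which the method can anticipate. We overcome this by coupling several constraints, so that one-dimensional uncertainties in some zones create uncertainty in every tangent direction at others.

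The main contributions of this work are:

- A local algorithm of R-order $\rho$ for $C^{2,\alpha}$ zones at regular solutions. The order does not depend on the horizon or the number of constraints (Theorem 4.1).
- A matching lower bound for all deterministic methods, on problems whose number of constraints depends only on $n$ (Theorem 4.3). In particular, for Lipschitz curvature, quadratic convergence can be guaranteed if and only if $b\ge n$.
- Bounds for $C^\infty$ zones with $b=1$, which match in the plane and rule out a guarantee of quadratic convergence for every $n\ge3$ (Theorems 4.2 and 4.4).

Section 2 defines the problem and the class of methods, and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 tabulates the resulting orders, and Section 6 concludes.

## 2 Problem Formulation

We use the finite-dimensional form of the optimal control problem in [1].

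**Problem 2.1.** *Convex program with keep-out zones*
$$\min\{P(y)\mid y\in Y,\ \ y_j\notin\operatorname{int}K_j,\ \ j=1,\dots,M\}.$$

Here $y$ stacks the states and controls, $P$ is convex, and $Y$ is compact and convex. Linear dynamics are included in $Y$. Each $y_j\in\mathbb R^n$, $n\geq 2$, is a subvector of $y$, such as the position of one vehicle at one time. Each $K_j\subset\mathbb R^n$ is closed and convex with nonempty interior.

Fix $\alpha\in(0,1]$ and a local solution $y^*$.

**Assumption 2.1 (Smoothness).** The set $Y$ is given by affine equations and finitely many convex inequalities. These functions and $P$ are $C^{2,\alpha}$ near $y^*$. The boundary of each active zone $K_j$ is $C^{2,\alpha}$ near $y_j^*$.

**Assumption 2.2 (Regularity).** At $y^*$, the active constraint gradients are linearly independent and the multipliers of the active inequalities are positive. The Hessian of the Lagrangian is positive definite on the tangent space of the active constraints.

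To *probe* $K_j$ at $x\in\mathbb R^n$ is to obtain the projection $p$ of $x$ onto $K_j$ and an outward unit normal $\nu$ at $p$, parallel to $x-p$ if $x\ne p$. If $x\in\operatorname{int}K_j$, the answer is "inside".

A **$b$-probe method** is a deterministic procedure that knows $P$, $Y$ and a starting point $z^{(0)}$. In succession $k=1,2,\dots$, it chooses at most $b$ probes for each constraint, as a function of all answers from earlier successions. It then receives the answers and outputs a point $z^{(k)}$. Memory and computation are unrestricted, and the outputs need not be feasible. Started at a feasible point, SCvx-fast is a one-probe method.

A sequence has R-order at least $\tau>1$ if $\|z^{(k)}-y^*\|\le C\theta^{\tau^k}$ for some $C$ and some $\theta\in(0,1)$. Throughout, $d=n-1$, $w=\lceil n/b\rceil$, and $\rho>1$ is defined by
$$\rho^w=\rho^{w-1}+\alpha. \tag{1}$$
Note that $(w-1)b\le d<wb$.

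## 3 The Probing Algorithm

Let $q_j$ be the signed distance to $\partial K_j$, positive outside. It is convex. For an active zone, the map $(p,t)\mapsto p+t\nu(p)$ is a local $C^{1,\alpha}$ diffeomorphism, and $\nabla q_j(p+t\nu(p))=\nu(p)$. Hence $q_j$ is $C^{2,\alpha}$ near $y_j^*$, and $\nabla^2q_j\nabla q_j=0$ there.

Let $\omega$ collect $y$ and the multipliers of the active constraints, and write the KKT equations for that active set as $G(\omega)=0$. By our assumptions, $G$ is $C^{1,\alpha}$ near the primal-dual solution $\omega^*$, and $G'(\omega^*)$ is nonsingular.

Given one answer $(p_j,\nu_j)$ for each constraint, the convex subproblem of [1] is
$$\min\{P(y)\mid y\in Y,\ \ \nu_j^T(y_j-p_j)\ge0,\ \ j=1,\dots,M\}. \tag{2}$$
All its feasible points avoid the zones. We keep this subproblem and change the points that are projected.

**Algorithm 1.**

**Input.** A feasible $z^{(0)}$ and $\varepsilon\in(0,1)$. Put $\varepsilon_k=\varepsilon^{1+\rho^k}$.

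**Succession 1.** Probe each zone at $z_j^{(0)}$ and solve (2) to get $z^{(1)}$. Record the active set, the primal-dual solution $\omega^{(2)}$, and the normals $\bar\nu_j$. For each active zone, list cyclically the $n$ unit vertices of a regular simplex centered at the origin of $\bar\nu_j^\perp$.

**Succession $k\ge2$.** Let $y^{(k)}$ be the primal part of $\omega^{(k)}$.

1. **Project.** Probe each active zone at $y_j^{(k)}+\varepsilon_k(\bar\nu_j+v)$ for the next $b$ vectors $v$ of its list. Probe each inactive zone at $y_j^{(k)}$.
2. **Convexify.** Solve (2) with the last answer for each zone, and output its solution $z^{(k)}$. If $k\le w$, set $\omega^{(k+1)}=\omega^{(k)}$ and skip steps 3 and 4.
3. **Fit.** For each active zone, let $(p^0,\nu^0),\dots,(p^d,\nu^d)$ be its last $n$ answers, newest first. Define the $n\times n$ matrix $W$ by
$$W\nu^0=0,\qquad W(p^i-p^0)=\nu^i-\nu^0\quad(1\le i\le d). \tag{3}$$
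4. **Update.** Obtain $\omega^{(k+1)}$ by one Newton step for $G$ at $\omega^{(k)}$. In evaluating $G$ and $G'$, replace $q_j(x)$, $\nabla q_j(x)$ and $\nabla^2q_j(x)$ by
$$(\nu^0)^T(x-p^0),\qquad \nu^0+W(x-p^0),\qquad W. \tag{4}$$

## 4 Convergence Analysis

### 4.1 Superlinear Convergence

In this subsection and the next, constants are independent of $k$ and $\varepsilon$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $k$. We always take $\|z^{(0)}-y^*\|\le\varepsilon$.

**Lemma 4.1 (Stability of the subproblem).** *If every zone $K_j$ is probed outside its interior and sufficiently near $y_j^*$, then (2) has a unique solution, with the same active set as $y^*$. Its primal-dual solution is within $C\max_{j\text{ active}}\|p_j-y_j^*\|$ of $\omega^*$.*

*Proof.* First omit the inactive zones and take $p_j=y_j^*$. Then $\omega^*$ satisfies the KKT conditions of (2). The Hessian of its Lagrangian is the original one plus positive multiples of the matrices $\nabla^2q_j\succeq0$. Thus Assumption 2.2 holds for (2).

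The implicit function theorem gives a KKT point that is Lipschitz in the $(p_j,\nu_j)$, and $\nu_j$ is Lipschitz in $p_j$. The strict inequalities and the second-order condition persist. This point is therefore a strict local minimizer, and by convexity the unique minimizer.

Finally, the half-space of an inactive zone contains a ball of fixed radius about its probe, so it stays inactive. ∎

**Lemma 4.2 (Location of the projections).** *Fix $\beta>0$ and suppose $\|\omega^{(k)}-\omega^*\|\le\varepsilon^\beta\varepsilon_k$. For small $\varepsilon$, the probe of an active zone in direction $v$ lies outside it, and its projection is $y_j^*+\varepsilon_k(v+o(1))$.*

*Proof.* Let $\nu^*=\nabla q_j(y_j^*)$. The probe is $x=y_j^*+\varepsilon_k(\nu^*+v+o(1))$, and $v^T\nu^*=o(1)$. Hence $q_j(x)=\varepsilon_k(1+o(1))>0$. The projection is $x-q_j(x)\nabla q_j(x)$, which has the stated form. ∎

**Lemma 4.3 (Accuracy of the fit).** *Let $k>w$, and suppose the hypothesis of Lemma 4.2 holds in successions $k-w+1,\dots,k$. For small $\varepsilon$, equations (3) determine $W$, and $\|W-\nabla^2q_j(y_j^*)\|\le C\varepsilon_{k-w+1}^\alpha$.*

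*Proof.* Let $p^i$ come from succession $k_i\ge k-w+1$ and direction $v_i$. The directions $v_0,\dots,v_d$ are the $n$ distinct vertices of the simplex. Since $\varepsilon_k/\varepsilon_{k-1}=o(1)$, Lemma 4.2 gives
$$\frac{p^i-p^0}{\varepsilon_{k_i}}=\begin{cases}v_i-v_0+o(1),&k_i=k,\\ v_i+o(1),&k_i<k.\end{cases}$$

The $d$ limiting vectors are independent. Indeed, in any linear relation among $v_0,\dots,v_d$, all coefficients equal one number $c$. A relation among the limiting vectors gives $v_0$ the coefficient $-c\,|\{i\ge1:k_i=k\}|$, which forces $c=0$. Hence the scaled differences and $\nu^0$ form a matrix with uniformly bounded inverse.

Put $W^*=\nabla^2q_j(y_j^*)$. Hölder continuity and $W^*\nu^*=0$ give
$$\|(W-W^*)(p^i-p^0)\|\le C\varepsilon_{k_i}^{1+\alpha},\qquad \|(W-W^*)\nu^0\|\le C\varepsilon_k.$$
The bound follows. ∎

**Theorem 4.1 (Attainment of order $\rho$).** *Let Assumptions 2.1 and 2.2 hold. For every sufficiently small $\varepsilon$ there is $\delta>0$ such that Algorithm 1, started at any feasible point within $\delta$ of $y^*$, produces feasible points with*
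$$\|z^{(k)}-y^*\|\le C\varepsilon^{1+\rho^k}.$$
*The same $\varepsilon,\delta,C$ can be used for all sufficiently small $C^{2,\alpha}$ perturbations of the zones.*

*Proof.* We show by induction that $\|\omega^{(k)}-\omega^*\|\le\varepsilon^{\alpha/2}\varepsilon_k$. For $2\le k\le w+1$, this follows from Lemma 4.1 when $\delta$ is small. That lemma also shows that succession 1 finds the correct active set.

Let $k>w$, and write $\Delta=\omega^{(k)}-\omega^*$ and $E=\varepsilon_{k-w+1}^\alpha$. Let $\hat G$ and $\hat J$ be the residual and matrix used in step 4. By Lemmas 4.2 and 4.3, the substitutions (4) have errors $O(\varepsilon_k^2)$, $O(\varepsilon_kE)$ and $O(E)$ at $y_j^{(k)}$. Therefore
$$\hat J=G'(\omega^*)+O(E),\qquad \hat G=G'(\omega^*)\Delta+O(\varepsilon_kE).$$
Using (1), we obtain
$$\|\omega^{(k+1)}-\omega^*\|=\|\Delta-\hat J^{-1}\hat G\|\le C\varepsilon_kE=C\varepsilon^\alpha\varepsilon_{k+1}.$$
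This closes the induction for small $\varepsilon$. Lemmas 4.1 and 4.2 now give $\|z^{(k)}-y^*\|\le C\varepsilon_k$.

The constants depend only on local $C^{2,\alpha}$ bounds, the margins in Assumption 2.2, and the slacks of the inactive constraints. These are uniform under small perturbations. ∎

### 4.2 Faster Convergence for Smooth Zones

With more smoothness, older answers remain useful. The planar case below adapts the Hermite line search analyzed by Tamir [13].

For $\tau>1$ and small $E>0$, put $e_m=E^{\tau^{-m}}$, so that $e_1\ll e_2\ll\cdots$. We write $\lesssim$ and $\asymp$ for bounds up to constants.

**Lemma 4.4 (Double zeros at separated scales).** *Let $g$ have bounded $C^r$ norm on a fixed ball about $\xi^*\in\mathbb R^d$. Suppose $g$ and $\nabla g$ vanish at $p_1,\dots,p_J$, where $\|p_m-\xi^*\|\asymp e_m$.*

*(a) If $d=1$, $J\ge2$ and $r\ge2J+2$, then $|g(\xi^*)|+|g'(\xi^*)|\lesssim e_1\prod_{m=2}^Je_m^2$.*

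*(b) Let $d=2$, $J=8$, $r\ge7$ and $\sqrt2\le\tau\le2$. If the seven lines $p_1p_m$ make pairwise angles bounded away from zero, then $|g(\xi^*)|+\|\nabla g(\xi^*)\|\lesssim e_1e_3^2e_6^2$.*

*In both cases $\nabla^2g(\xi^*)\to0$ as $E\to0$.*

*Proof.* (a) The function $g$ is $\prod_m(\xi-p_m)^2$ times a divided difference that is bounded together with its first two derivatives. Differentiate this product.

(b) Put the origin at $p_1$, and let $v_m=p_m/\|p_m\|$. For $2\le\mu\le6$, let $F_\mu$ be the Taylor form of $g$ of degree $\mu$, and let $A_\mu\lesssim1$ be its norm. Put $A_7=1$ to account for the remainder. Expanding $\nabla g(p_m)=0$ gives
$$\|\nabla F_\mu(v_m)\|\lesssim\sum_{2\le\lambda\le7,\ \lambda\ne\mu}A_\lambda e_m^{\lambda-\mu}.$$
For $\mu'\le6$ with $\mu'\ne\mu$, expanding $p_m^T\nabla g(p_m)-\mu'g(p_m)=0$ bounds $|F_\mu(v_m)|$ by the same sum with the term $\lambda=\mu'$ omitted.

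A binary form of degree $\mu$ is determined by $\mu+1$ Hermite data on distinct lines, where a gradient counts as two data. The angle condition makes this uniform. We use the following data.

| Form | Gradients at | Values at (omitted degree $\mu'$) |
|---|---|---|
| $F_2$ | $v_2$ | $v_3$ (3) |
| $F_3$ | $v_3$ | $v_2$ (2), $v_4$ (4) |
| $F_4$ | $v_4,v_5$ | $v_6$ (5) |
| $F_5$ | $v_6,v_7$ | $v_5$ (4), $v_8$ (6) |

Since $e_8^2\le e_7$, these give
$$\begin{aligned}
A_2&\lesssim e_2A_3+e_3^2A_4+e_3^3,\\
A_3&\lesssim A_2/e_3+e_3A_4+e_4^2,\\
A_4&\lesssim A_2/e_4^2+A_3/e_4+e_5A_5+e_6^2,\\
A_5&\lesssim A_2/e_5^3+A_3/e_5^2+A_4/e_6+e_7.
\end{aligned}$$
We have $e_m/e_{m+1}\to0$, $e_m\le e_{m+2}^2$, $e_me_{m+2}\le e_{m+1}^2$ and $(e_4/e_5)^2\le e_7$.

The first two inequalities therefore yield $A_3\lesssim e_3A_4+e_4^2$ and $A_2\lesssim e_3^2(A_4+e_4)$. The third then yields $A_4\lesssim e_5A_5+e_6^2$, and the fourth yields $A_5\lesssim A_4/e_6+e_7$. Hence
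$$A_5\lesssim e_7,\qquad A_4\lesssim e_6^2,\qquad A_3\lesssim e_6^2,\qquad A_2\lesssim e_3^2e_6^2.$$
At $\xi^*$, the value and gradient are $O(e_1A_2+e_1^2A_3+e_1^3)=O(e_1e_3^2e_6^2)$. The Hessian is $O(A_2+e_1)$. ∎

**Theorem 4.2 (Smooth zones in two and three dimensions).** *Let Assumptions 2.1 and 2.2 hold with $C^\infty$ data. Let $1<\tau<1+\sqrt2$ if $n=2$. If $n=3$, let $1<\tau<\tau_3$, where $\tau_3\approx1.762$ is the positive root of $t^6=t^5+2t^3+2$. Then a one-probe method with feasible outputs converges locally with R-order at least $\tau$.*

*Proof.* We may assume $\tau\ge\sqrt2$. If $n=2$, choose $J\ge2$ with $\Lambda:=\tau^{-1}+2\sum_{m=2}^J\tau^{-m}>1$. If $n=3$, put $J=8$ and $\Lambda:=\tau^{-1}+2\tau^{-3}+2\tau^{-6}>1$.

Modify Algorithm 1 as follows. Use $\varepsilon_k=\varepsilon^{\tau^k}$ and begin updating when $k>J$. For $n=3$, cycle through seven pairwise nonparallel unit vectors in $\bar\nu_j^\perp$.

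In coordinates $(\xi,\eta)$ with vertical direction $\bar\nu_j$, an active constraint locally reads $\eta+\varphi_j(\xi)\ge0$. Define $G$ using these functions. This changes the multipliers by a factor $1+O(\|z^{(0)}-y^*\|)$.

Let $r=2J+2$. In step 3, let $\hat\varphi_j$ be the function of least $H^{r+2}(\mathbb R^d)$ norm that matches the values and gradients of $\varphi_j$ at the last $J$ projections. A cutoff of $\varphi_j$ is a competitor, so $\hat\varphi_j$ is bounded in $C^r$ by Sobolev embedding. In step 4, take two Newton steps for the KKT map $\hat G$ formed with the $\hat\varphi_j$.

Put $2\beta=\min(\Lambda,4/\tau)-1>0$, and assume inductively that $\|\omega^{(l)}-\omega^*\|\le\varepsilon^\beta\varepsilon_l$ for $2\le l\le k$. A close enough start ensures this for $l\le J+1$. By Lemma 4.2, Lemma 4.4 applies to $\varphi_j-\hat\varphi_j$ with $E=\varepsilon_{k+1}$. Thus
$$\hat G(\omega^*)=O(E^\Lambda),\qquad \hat G'(\omega^*)=G'(\omega^*)+o(1).$$
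Since $\hat G$ is bounded in $C^2$, a Newton step turns an error $e$ into $O(e^2+E^\Lambda)$. Two steps leave an error $O(\varepsilon_k^4+E^\Lambda)=O(E^{1+2\beta})$, which is at most $\varepsilon^\beta E$ for small $\varepsilon$. Lemma 4.1 finishes the proof. ∎

### 4.3 Optimality of the Order

We now construct problems on which no method is faster. The first ingredient is the coupling between constraints.

**Lemma 4.5 (Coupling).** *Let $J\ge1$ and $c_0=1/(8d^2)$. There are integers $M,s$ with $2\le s\le M/2$, and a symmetric positive definite matrix $B=(B_{ij})_{i,j\le M}$ with $d\times d$ blocks, with the following properties.*

*(a) $\|B_{ij}u\|\ge c_0\|u\|$ for all $u$ and all $i\ne j$.*

*(b) For every set $\mathcal S$ of $s$ indices and all unit vectors $(u_j)_{j\in\mathcal S}$, there is a set $\mathcal T$ disjoint from $\mathcal S$, with $|\mathcal T|\ge M-M/(2J)$, such that*
$$\max_{j\in\mathcal S}|\nu^TB_{ij}u_j|\ge c_0\qquad\text{for all } i\in\mathcal T\text{ and all unit }\nu\in\mathbb R^d.$$

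*Proof.* Choose $s\ge2$ with $d(1-d^{-2})^s\le1/(8J)$. Give each ordered pair $i\ne j$ an independent uniform label $\lambda(i,j)\in\{1,\dots,d\}$.

Fix $\mathcal S$ and a map $\pi:\mathcal S\to\{1,\dots,d\}$. Call $i\notin\mathcal S$ *served* if, for each $a\le d$, some $j\in\mathcal S$ has $\lambda(i,j)=a$ and $\lambda(j,i)=\pi(j)$. These events are independent for different $i$, and each fails with probability at most $1/(8J)$. By Hoeffding's inequality, more than $M/(4J)$ of them fail with probability at most $\exp(-M/(32J^2))$.

There are at most $(Md)^s$ pairs $(\mathcal S,\pi)$. Hence, for large $M\ge4Js$, some labeling has at most $M/(4J)$ failures for every pair. With $\mathbf e_a$ the coordinate vectors, put
$$B_{ii}=2MI,\qquad B_{ij}=\mathbf e_{\lambda(i,j)}\mathbf e_{\lambda(j,i)}^T+\frac1{2d}I\quad(i\ne j).$$
This matrix is symmetric and block diagonally dominant, so it is positive definite. The rank-one term of $B_{ij}$ is either an orthogonal projection or has square zero. Thus $\|B_{ij}^{-1}\|\le2d+4d^2\le8d^2$, which proves (a).

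For (b), let $\pi(j)$ index a coordinate of $u_j$ of largest absolute value, and let $\mathcal T$ be the served indices. Given $i\in\mathcal T$ and $\nu$, let $a$ index a coordinate of $\nu$ of largest absolute value. The corresponding $j$ satisfies $|\nu^TB_{ij}u_j|\ge1/d-1/(2d)\ge c_0$. ∎

Write $y_j=(\xi_j,\eta_j)\in\mathbb R^d\times\mathbb R$ and $\xi=(\xi_1,\dots,\xi_M)$.

**Problem 4.1.** *Coupled vehicles near perturbed paraboloids*
$$\begin{aligned}
\min\quad&\sum_{j=1}^M\eta_j+\tfrac12\xi^T(I+B^{-1})\xi\\
\text{s.t.}\quad&\|\xi_j\|\le1,\quad|\eta_j|\le1,\quad \eta_j+\tfrac12\|\xi_j\|^2+\psi_j(\xi_j)\ge0,\qquad j=1,\dots,M.
\end{aligned}$$

This is a problem of the type treated in [1], with $M$ vehicles and one time step. Only the functions $\psi_j$ are hidden from the method. They are supported in the closed unit ball and satisfy $\|\psi_j\|_{C^2}\le\kappa$, where $\kappa>0$ is a small constant depending on $B$ and $s$. In particular, the zones are convex.

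At a local solution every zone is active, since otherwise some $\eta_j$ could be decreased. Eliminating $\eta$ leaves the strongly convex function $\frac12\xi^TB^{-1}\xi-\sum_j\psi_j(\xi_j)$. Hence the local solution is unique and is given by
$$\xi=B\,\big(\nabla\psi_j(\xi_j)\big)_{j\le M}. \tag{5}$$
For small $\kappa$, the right side is a contraction with constant $1/2$, and its fixed point has norm at most $1/4$. The constraint gradients are independent, the zone multipliers equal $1$, and the reduced Hessian is positive definite. Thus Assumption 2.2 holds.

**Lemma 4.6 (Response of the solution).** *Let $\xi^\circ$ solve (5). For $j\in\mathcal S$, let $g_j$ satisfy $\|\psi_j\|_{C^2}+\|g_j\|_{C^2}\le\kappa$ and $\nabla g_j(\xi_j^\circ)=\varepsilon u_j$ with $\|u_j\|=1$. For $t\in[0,1]^{\mathcal S}$, let $\xi(t)$ solve (5) with $\psi_j+t_jg_j$ in place of $\psi_j$. If $\kappa$ is small enough, then, with $C_1=2\|B\|\sqrt s$,*
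$$\|\xi(t)-\xi^\circ\|\le C_1\varepsilon,\qquad \Big\|\frac{\partial\xi_i}{\partial t_j}-\varepsilon B_{ij}u_j\Big\|\le\frac{c_0\varepsilon}2.$$

*Proof.* The new contraction moves $\xi^\circ$ by at most $\|B\|\sqrt s\,\varepsilon$, which gives the first bound. Consequently $\|\nabla g_j(\xi_j(t))-\varepsilon u_j\|\le\kappa C_1\varepsilon$. Differentiating (5) gives
$$\partial_{t_j}\xi=(I-BD)^{-1}B_{\cdot j}\nabla g_j(\xi_j(t)),$$
where $B_{\cdot j}$ is the $j$th block column and $D$ is block diagonal with $\|D\|\le\kappa$. This equals $\varepsilon B_{\cdot j}u_j+O(\kappa\varepsilon)$. ∎

The *contact* of a probe is the $\xi$-coordinate of its projection, or of the probe itself if it is inside the zone. Suppose we add to $\psi_j$ a function that vanishes with its gradient at that contact, and the zone stays convex. Then the answer to the probe is unchanged, because the boundary point above the contact and its supporting hyperplane are unchanged.

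For each zone $i$ and succession $k$, choose by a fixed rule a hyperplane $H_i^k\subset\mathbb R^d$ that meets the closed unit ball and contains every contact in that ball from successions $k-w+2,\dots,k$. This is possible because there are at most $(w-1)b\le d$ such contacts.

**The construction.** Fix a method. Put
$$L=M(b+1)+2,\qquad c=\frac{c_0}{8L},\qquad \gamma_0=\min\Big\{\frac12,\frac{c}{2C_1}\Big\}.$$
Let $\varepsilon_k>0$ be a new sequence with $\varepsilon_{k+1}\le\gamma_0\varepsilon_k$. Starting from $\psi=0$, stage $k=1,2,\dots$ proceeds as follows.

1. Choose a set $\mathcal S_k$ of $s$ indices lying in $\mathcal T_{k-1-i(w-1)}$ for every $0\le i<J$ for which this subscript is positive. At least $M/2$ indices qualify.
2. Let $\xi^\circ$ be the current solution. For $j\in\mathcal S_k$, choose $g_j^k$ supported in the closed unit ball such that
$$g_j^k=0,\ \nabla g_j^k=0\ \text{ at all earlier contacts of zone } j,\qquad \|\nabla g_j^k(\xi_j^\circ)\|=\varepsilon_k. \tag{6}$$
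3. Let $\mathcal T_k$ be given by Lemma 4.5(b), with $u_j=\nabla g_j^k(\xi_j^\circ)/\varepsilon_k$.
4. Add $t_jg_j^k$ to $\psi_j$ for suitable $t_j\in[0,1]$, and answer succession $k$ using the resulting zones.

The functions $g_j^k$ are specified in the two theorems below. The next lemma chooses $t$.

**Lemma 4.7 (Separation).** *Suppose the functions chosen satisfy $\sum_k\max_j\|g_j^k\|_{C^2}\le\kappa$. Then $t$ can be chosen at each stage $k$ so that, after that stage and after every later one, the current solution satisfies:*

*(i) for every $i$, the point $\xi_i$ is at distance at least $c\varepsilon_k$ from the contacts of zone $i$ in succession $k$;*

*(ii) for every $i\in\mathcal T_k$, we have $\operatorname{dist}(\xi_i,H_i^k)\ge c\varepsilon_k$.*

*The limiting problem is consistent with all the answers, and its solution satisfies $\|z^{(k-1)}-y^*\|\ge c\varepsilon_k$ for all $k\ge1$.*

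*Proof.* By (6), the first $k-1$ successions do not depend on $t$. Neither do $z^{(k-1)}$ and the probes of succession $k$. The new contacts of zone $i$ depend only on $t_i$, and they do not depend on $t$ at all if $i\notin\mathcal S_k$.

We require distance at least $2c\varepsilon_k$ in (i) and (ii), and also between $\xi_1(t)$ and the corresponding block of $z^{(k-1)}$. These are at most $L-1$ requirements. Choose $t$ uniformly from $\{1/L,2/L,\dots,1\}^{\mathcal S_k}$.

For a requirement of type (ii), let $\nu$ be the unit normal of $H_i^k$ and take $j$ from Lemma 4.5(b). For a requirement that $\xi_i$ avoid a point, take any $j\in\mathcal S_k\setminus\{i\}$ and let $\nu$ be the direction of $B_{ij}u_j$. In either case $|\nu^TB_{ij}u_j|\ge c_0$, and the object to be avoided does not depend on $t_j$.

Fix the other coordinates of $t$. By Lemma 4.6, the $L$ possible values of $\nu^T\xi_i(t)$ are at least $c_0\varepsilon_k/(2L)=4c\varepsilon_k$ apart. So at most one value of $t_j$ violates the requirement. By the union bound, some $t$ meets all the requirements.

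Later stages move the solution by at most $C_1\sum_{l>k}\varepsilon_l\le c\varepsilon_k$ in total. This proves (i) and (ii). At each stage the argument uses only the norms of the functions chosen so far, so (i) and (ii) are available when the next functions are chosen.

Finally, the $\psi_j$ converge in $C^2$, so the solutions of (5) converge to the solution of the limiting problem. By (6), the limit preserves every answer. ∎

Fix a smooth function $\chi$ supported in the closed unit ball and equal to $1$ on the ball of radius $1/2$.

**Theorem 4.3 (Optimality of $\rho$).** *For each $n\ge2$ there is a matrix $B$ with the following property. For every $b\ge1$, $\alpha\in(0,1]$, $\delta>0$ and every $b$-probe method, there are $\psi_j$ with $\|\psi_j\|_{C^{2,\alpha}}\le\delta$ and $\theta\in(0,1)$ such that Problem 4.1 satisfies Assumptions 2.1 and 2.2 at its unique local solution $y^*$, and*
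$$\|z^{(k)}-y^*\|\ge\theta^{\rho^k}\qquad\text{for all }k\ge0.$$

*Proof.* Take $J=1$. For a small $\gamma\le\gamma_0$, put $\varepsilon_k=1$ for $k\le0$, and
$$\varepsilon_{k+1}=\gamma^{k+1}\varepsilon_k\,\varepsilon_{k-w+1}^\alpha\qquad(k\ge0).$$

Consider stage $k+1$ and $j\in\mathcal S_{k+1}$, and put $R=c\varepsilon_{k-w+1}$. By Lemma 4.7(i), the open ball of radius $R$ about $\xi_j^\circ$ contains no contact of zone $j$ from successions up to $k-w+1$. All contacts in this ball therefore lie on $H_j^k$. If $k\geq1$, then $j\in\mathcal T_k$, so the distance $h$ from $\xi_j^\circ$ to this hyperplane is at least $c\varepsilon_k$.

If $k=0$ or $h>R$, the ball contains no contacts, and we use instead any hyperplane at distance $h=R$. In all cases $c\varepsilon_k\le h\le R$. Let $\ell$ be the signed distance to the chosen hyperplane, and define
$$g_j^{k+1}(x)=\frac{\varepsilon_{k+1}}{2h}\,\ell(x)^2\,\chi\Big(\frac{x-\xi_j^\circ}{R}\Big).$$
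This function satisfies (6). Its derivatives of order $m\le3$ are bounded by $C\varepsilon_{k+1}R^{2-m}/h$. Hence
$$\|g_j^{k+1}\|_{C^{2,\alpha}}\le\frac{C\varepsilon_{k+1}}{hR^\alpha}\le Cc^{-1-\alpha}\gamma^{k+1}.$$
For small $\gamma$, these norms sum to at most $\min(\delta,\kappa)$. Lemma 4.7 then gives $\|z^{(k)}-y^*\|\ge c\varepsilon_{k+1}$.

It remains to estimate $\varepsilon_k$. The numbers $a_k=\rho^{-k}\ln(1/\varepsilon_k)$ satisfy
$$a_{k+1}=\rho^{-1}a_k+\alpha\rho^{-w}a_{k-w+1}+(k+1)\rho^{-k-1}\ln(1/\gamma).$$
By (1), the first two coefficients sum to one, and the last term is summable. Thus $(a_k)$ is bounded, which proves the theorem. ∎

*Remark.* Theorem 4.1 holds uniformly over this family of problems when $\delta$ is small, so the two theorems match on the same class. The lower bound also holds if a probe may be replaced by an evaluation of the constraint function in Problem 4.1 and its gradient, since that answer too is determined at one contact.

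### 4.4 A Limit for Smooth Zones

For $b<n$, that is, $w\ge2$, define $\sigma>1$ by
$$(\sigma-1)(\sigma^{w-1}-1)=2. \tag{7}$$

**Theorem 4.4 (Limit for $C^\infty$ zones).** *Let $b<n$ and $\tau>\sigma$. There is a matrix $B$, depending on $n,b,\tau$, with the following property. For every $b$-probe method, every $r\ge3$ and every $\delta>0$, there are $\psi_j\in C^\infty$ with $\|\psi_j\|_{C^r}\le\delta$ and $\theta\in(0,1)$ such that, on Problem 4.1,*
$$\|z^{(k)}-y^*\|\ge\theta^{\tau^k}\qquad\text{for all }k\ge0.$$

*Proof.* Put $v=w-1$. Since $\tau>\sigma$, we can choose $J$ so that
$$\beta:=\tau-1-\frac2{\tau^v-1}-\frac{2b\,\tau^{1-Jv}}{\tau-1}>0.$$
Equation (7) gives $(\sigma-1)^2\le2$, and so $\tau^v>\sigma^v\ge1+\sqrt2>2$. Put $\varepsilon_k=\exp(-a\tau^k)$, where $a$ is large. In particular, $\varepsilon_{k+1}\le\gamma_0\varepsilon_k$ for $k\geq1$.

At stage 1, take $g_j^1(x)=\varepsilon_1\chi(x)\,\mathbf e_1^Tx$. Now consider stage $k+1\ge2$ and $j\in\mathcal S_{k+1}$. Let $\ell_i$ be the signed distance to $H_j^{k-iv}$, and put
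$$Q(x)=\prod_{\substack{1\le i<J\\ k-iv\ge1}}\ell_i(x)^2\ \prod_p\|x-p\|^2,$$
where $p$ ranges over the contacts of zone $j$ in the closed unit ball from successions up to $k-Jv$. The polynomial $\ell_0^2Q$ vanishes with its gradient at every earlier contact of zone $j$ in that ball.

The product $Q$ has at most $J+bk$ squared factors. By the choice of $\mathcal S_{k+1}$, Lemma 4.7 bounds each of them below at $\xi_j^\circ$. Summing the two geometric series in the exponent gives
$$\varepsilon_kQ(\xi_j^\circ)\ge c^{2(J+bk)}e^{a\beta\tau^k}\varepsilon_{k+1}. \tag{8}$$
For large $a$, since $\tau^v>2$, we also have for all $k\ge1$
$$\|\nabla\ln Q(\xi_j^\circ)\|\le\frac{2(J+bk)}{c\,\varepsilon_{k-v}}\le\varepsilon_k^{-1/2}.$$
Let $h=|\ell_0(\xi_j^\circ)|\ge c\varepsilon_k$. We consider two cases.

**Case 1:** $h\le\varepsilon_k^{1/2}$. Put $\Pi=\ell_0^2Q$. At $\xi_j^\circ$, we have $\|\nabla\Pi\|\ge(2h-h^2\varepsilon_k^{-1/2})Q\ge c\varepsilon_kQ$.

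**Case 2:** $h>\varepsilon_k^{1/2}$. Put $\Pi(x)=\ell_0(x)^2Q(x)\,\mathbf e_1^T(x-\xi_j^\circ)$. At $\xi_j^\circ$, we have $\|\nabla\Pi\|=h^2Q\ge\varepsilon_kQ$.

In both cases, $g_j^{k+1}=\varepsilon_{k+1}\chi\Pi/\|\nabla\Pi(\xi_j^\circ)\|$ satisfies (6). The polynomial $\Pi$ is a product of $O(k)$ factors of degree at most two with bounded coefficients. By (8), for every $m$ there is $C_m$, independent of $a$ and $k$, such that
$$\|g_j^{k+1}\|_{C^m}\le C_m^{\,k}\,e^{-a\beta\tau^k}.$$
These bounds are summable for every $m$, so the limiting $\psi_j$ are smooth. For large $a$, the sum of all the $C^r$ norms is at most $\min(\delta,\kappa)$. Lemma 4.7 gives $\|z^{(k)}-y^*\|\ge c\exp(-a\tau^{k+1})$. ∎

## 5 Numerical Values

The table evaluates the bounds for one projection per constraint. The entries are rounded roots of the equations above.

| $n$ | Optimal order, Lipschitz curvature | Supremum of orders, $C^\infty$ data |
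|---|---|---|
| 2 | 1.618 | 2.414 |
| 3 | 1.466 | between 1.762 and 1.839 |
| 4 | 1.380 | between 1.380 and 1.618 |
| 6 | 1.285 | between 1.285 and 1.420 |

For $w\ge3$, the left side of (7) exceeds $2$ at $\sigma=2$, so $\sigma<2$.

For large $w$, substitute $t=1+x\ln w/w$ with $x>0$ fixed. Both $t^{w-1}(t-1)$ and $(t^{w-1}-1)(t-1)$ tend to $0$ if $x<1$ and to infinity if $x>1$. Hence, for fixed $\alpha$, both $\rho-1$ and $\sigma-1$ are asymptotic to $\ln w/w$. In high dimension, extra smoothness does not change the leading term.

For comparison, apply SCvx-fast itself to the unit disk, with $Y=[-2,2]^2$ and $P(y)=\|y-(\frac12,0)\|^2$. From an iterate with small polar angle $\vartheta\ne0$, subproblem (2) returns
$$(\cos\vartheta,\sin\vartheta)-\tfrac12\sin\vartheta\,(-\sin\vartheta,\cos\vartheta).$$
The new angle is $\vartheta-\arctan(\frac12\sin\vartheta)$, so convergence to $(1,0)$ is linear with ratio $1/2$. With the same number of projections per succession, Theorem 4.2 gives every order below $1+\sqrt2$.

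## 6 Conclusions

We have determined the best worst-case local order that deterministic methods can extract from simultaneous projections onto $C^{2,\alpha}$ keep-out zones at regular solutions. Superlinear convergence with feasible iterates and no second derivatives of the zones is possible, provided that the projected points are chosen with care. Its order depends only on $\alpha$ and $\lceil n/b\rceil$.

Several cases remain open. The lower bounds use many coupled constraints with distinct zones. They do not settle problems with a single constraint, or problems in which probes of a shared obstacle can be pooled. They also do not cover randomized methods. For $C^\infty$ zones and $n\ge3$, the exact order lies between our bounds and is not known.
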